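# A Computational Limit on Causal Discovery with Hidden Compact Representations, Assuming Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden compact representation (HCR) model distinguishes cause from effect by assuming that the cause acts through a hidden variable with few states. The direction is identifiable in the large-sample limit, but the hidden variable must be found among exponentially many partitions. In this paper we ask how many additional samples a method needs if it must run in polynomial time. Suppose that both variables take $k$ values, all cell probabilities are within a constant factor of uniform, and the hidden variable has at most $r=k^{\alpha}$ states, where $0<\alpha<1$. Suppose also that every reverse model with $r$ states loses at least $\gamma=k^{-\beta}$ in log-likelihood per sample, where $\beta>1-\min\{\alpha,1/2\}$. Under the standard planted clique conjecture, we prove that $k^{1\pm o(1)}\min\{r,\sqrt k\}/\gamma$ samples are necessary and sufficient to find the direction in polynomial time. Exhaustive search needs only $O(k\sqrt r\log k/\gamma)$ samples. The lower bound holds even when reverse models with $k/2$ states suffer the same loss.

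## 1 Introduction

Two dependent variables cannot be oriented by conditional independence tests, so causal discovery for a pair relies on restrictions on the mechanism. Examples are linear non-Gaussian models [Shimizu *et al.*, 2006] and additive noise models [Hoyer *et al.*, 2009; Peters *et al.*, 2010]. For unordered categories, Cai *et al.* [2018] introduced the HCR model $X\to f(X)\to Y$, in which a deterministic map $f$ merges the values of the cause into a few hidden states. They proved that, under a mild condition, the reverse direction admits no such merging and the Bayesian Information Criterion (BIC) eventually prefers the causal direction. They search for $f$ greedily.

This leaves open what an efficient method can achieve with many categories. Think of $k$ food products that act on $k$ diagnoses only through $r$ kinds of contamination. With $m$ samples, BIC charges about $\frac12kr\log m$ for the causal model. If compact reverse models lose $\gamma$ per sample, their loss reaches this size when $m$ is roughly $kr/\gamma$. The direction is only one bit, however, and exhaustive search with a different score can find it from far fewer samples. We ask whether a better search procedure could obtain the same saving in polynomial time.

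The closest results concern Gaussian mixtures. For $k$ points in $k$ dimensions with $r$ clusters, Even *et al.* [2024] show that recovering the partition needs squared separation about $\sqrt r$ statistically, and about $\min\{r,\sqrt k\}$ for low-degree polynomials; see also [Lesieur *et al.*, 2016; Banks *et al.*, 2018]. Our rates are the analogues of theirs. Their lower bound covers a restricted class of algorithms, and it concerns recovery, which an orientation method need not perform. Orientation is a test between two structured distributions. For such tests, Rush *et al.* [2023] and Skeja *et al.* [2026] prove low-degree bounds on counting communities, and the former ask for a reduction from planted clique. Bresler and Jiang [2023] use reductions to separate detection from recovery for one planted subgraph. We know of no published computational lower bound for the HCR model.

Our contributions concern tables whose cells are within a constant factor of uniform, with $r=k^\alpha$ and $\gamma$ polynomially smaller than $\min\{r,\sqrt k\}/k$. They are 1) a lower bound of $k^{1-o(1)}\min\{r,\sqrt k\}/\gamma$ samples for all polynomial-time methods, assuming the ordinary planted clique conjecture, 2) polynomial-time rules that match it, and 3) an exhaustive rule that beats it by a polynomial factor. The first is the main result. The rules adapt standard clustering procedures, and serve to show that the bound is tight and that its source is computation.

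## 2 Orienting the Hidden Compact Representation Model

Let $P$ be the joint table of $X,Y\in[k]=\{1,\dots,k\}$, with rows indexed by $X$. A reverse model with hidden variable $g(Y)$ is at best $P(y)P(x\mid g(y))$. With at most $q$ hidden states, the smallest expected loss in log-likelihood per sample is therefore

$$
\Gamma_q(P)=\min_{g:[k]\to[q]}I(X;Y\mid g(Y))=\min_{g,\ \mu_1,\dots,\mu_q}\ \sum_yP(y)\,\mathrm{KL}\big(P(\cdot\mid y)\,\|\,\mu_{g(y)}\big),\tag{1}
$$

where the $\mu_j$ are distributions on $[k]$. This is the divergence in the proof of Theorem 3 of Cai *et al.* [2018].

Fix a constant $B\ge2$. For $2\le r\le q<k$ and $0<\gamma\le1$, let $\mathcal C(k,r,q,\gamma)$ be the set of tables satisfying the following.

> A0. $P(Y\mid X)=P(Y\mid f(X))$ for some $f:[k]\to[r]$.
>
> A1. No two columns of $P$ are proportional.
>
> A2. $\Gamma_q(P)\ge\gamma$.
>
> A3. $1/B\le k^2P(x,y)\le B$ for all $x,y$.

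A0 is the HCR model, and A1 is the identifiability assumption of Cai *et al.* A2 quantifies the asymmetry, and becomes stronger as $q$ grows. A3 excludes very rare and very frequent cells.

A method *orients* $\mathcal C$ with $m$ samples if, for every $P\in\mathcal C$, it answers "$X\to Y$" on $m$ independent samples from $P$ and "$Y\to X$" on $m$ independent samples from $P^\top$, each with probability at least $2/3$. The method may know $k,r,q,\gamma$ and $B$.

We now give three rules. Let $Q_{xy}=P(y\mid x)$. Let $\hat Q_1,\hat Q_2$ be empirical versions of $Q$, built from disjoint sets of $n$ samples per row. Let $\Pi_f$ be the projection that replaces each row of a matrix by the average of the rows in its $f$-class, and put $\gamma_0=\gamma/B^3$.

1. *Spectral rule.* Take the best rank-$r$ approximation of $\hat Q_1$. Cluster its rows with a constant-factor approximation algorithm for $r$-means. Infer "$X\to Y$" if the cost is below $\gamma_0/4$.
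2. *Pairwise rule.* Scan the rows, and keep a row if a two-sample test declares it different from every row kept so far. Infer "$X\to Y$" if at most $r$ rows are kept.
3. *Exhaustive rule.* Infer "$X\to Y$" if $\langle\hat Q_1-\Pi_f\hat Q_1,\hat Q_2\rangle<\gamma_0/2$ for some $f:[k]\to[r]$.

In all other cases the rules infer "$Y\to X$".

**Theorem 1.** *The better of the first two rules orients $\mathcal C(k,r,q,\gamma)$ in polynomial time with $O(k\min\{r,\sqrt k\}\log k/\gamma)$ samples. If $\gamma\le r/k$, the exhaustive rule orients it with $O(k\sqrt r\log k/\gamma)$ samples. The constants depend only on $B$.*

The proof is in the supplementary material.

## 3 Computational Lower Bound

We use the following standard hypothesis [Jerrum, 1992; Berthet and Rigollet, 2013].

**Planted clique conjecture.** *Fix $\delta\in(0,1/2)$. Consider the random graph $\mathcal G(n,1/2)$, and the same graph with a clique planted on $\lceil n^{1/2-\delta}\rceil$ random vertices. No randomized polynomial-time test distinguishes them with both error probabilities tending to zero along an infinite sequence of $n$.*

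**Theorem 2.** *Assume the planted clique conjecture. Fix rational $\alpha\in(0,1)$ and $\beta>1-\min\{\alpha,1/2\}$, and any $\eta>0$. Let $r=\lfloor k^\alpha\rfloor$ and $\gamma=k^{-\beta}$. Then no randomized polynomial-time method orients $\mathcal C(k,r,\lfloor k/2\rfloor,\gamma)$ for all large $k$ with*

$$m\le k^{1-\eta}\min\{r,\sqrt k\}/\gamma .$$

The hard tables contain $R$ hidden blocks, where $R$ is a little smaller than $r$. Each row and column of a block carries a vector of signs, and the entries depend on the inner products of these vectors. The vectors of the effect are uniformly random. The vectors of the cause come from a small set with the same low-order moments. Thus only the cause is compressible, while the low-order moments do not reveal which side this is.

We reverse the blocks one at a time, as in the hybrid argument of Goldwasser and Micali [1984]. An orientation method must notice a single reversal with advantage of order $1/R$. The main step turns this small advantage, between two versions of a block, into a reliable test for the presence of the block.

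Since $\mathcal C$ grows with $r$ when $q$ is fixed, it suffices to treat $\alpha\le1/2$. Fix a rational $\delta>0$ with $7\delta<\min\{\eta,\alpha,\alpha+\beta-1\}$. Put $M=\lceil2/\alpha\rceil$, and fix an integer $L\ge4$ with $2\delta L\ge4M+8$. Let $N$ be a large power of two and $k=16N$. Let $h$ be the least power of two above $k^{1/2-\alpha+2\delta}$, and set

$$
\begin{aligned}
&\kappa=\lceil(2N)^{1/2-\delta}\rceil,&& s=\kappa h/2\asymp k^{1-\alpha+\delta},&& R=\lfloor0.9k/s\rfloor\asymp k^{\alpha-\delta},\\
&\lambda=1/\log k,&&\rho=k^{-\delta},&&\ell=3\log_2k,\\
&\Lambda=\lfloor k^{\alpha+\beta-1-6\delta}\rfloor,&&\tau=\lambda/\sqrt\Lambda.
\end{aligned}
$$

Here $\kappa$ is the clique size and $s$ is the side of a block. We write $Z,Z',Z_t$ for matrices of independent standard Gaussians, and $\circ$ for the entrywise product. We describe the reduction in real arithmetic. Real numbers reach the orientation method only through the biases of coins, so polynomially many bits of precision suffice.

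### 3.1 From a Clique to One Block

Call $a\in\{-M,\dots,M\}^N$ *admissible* if it has between $0.99s$ and $1.01s$ nonzero entries. The first lemma combines the Gaussianization of Ma and Wu [2015] with a version of the reflection cloning of Brennan *et al.* [2018].

**Lemma 1.** *There is a randomized polynomial-time map from graphs on $2N$ vertices to $N\times N$ matrices with the following behavior, up to $o(1)$ in total variation. On $\mathcal G(2N,1/2)$ it outputs $Z$. With a planted $\kappa$-clique it outputs $(\lambda/h)ab^\top+Z$, where $a,b$ are random admissible vectors independent of $Z$.*

*Proof.* Take the adjacency matrix between the first and last $N$ vertices, and let $\varphi_t$ be the density of $\mathcal N(t,1)$. Replace each 1 by a draw from $\varphi_\lambda$. Replace each 0 by a draw from the density proportional to $(2\varphi_0-\varphi_\lambda)_+$, obtained by rejection from $\varphi_0$. Since $2\varphi_0\ge\varphi_\lambda$ on $(-\infty,(\log2)/\lambda]$, a fair bit becomes $\mathcal N(0,1)$ up to error $e^{-\Omega(\log^2k)}$. So up to $o(1)$ we obtain $G=Z$ or $G=\lambda\mathbf 1_K\mathbf 1_{K'}^\top+Z$, where $K,K'$ are the parts of the clique in the two halves.

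Let $H$ be block diagonal with $h\times h$ Hadamard blocks, whose entries are $\pm1$. Output $HGH^\top/h$. As $H/\sqrt h$ is orthogonal, the noise keeps its law. The signal becomes $(\lambda/h)ab^\top$ with $a=H\mathbf 1_K$ and $b=H\mathbf 1_{K'}$.

The blocks of $H$ divide each half into groups of $h$ vertices. Some group contains more than $M$ clique vertices with probability at most $k(s/N)^{M+1}=o(1)$. The expected number of clique vertices sharing a group with another is at most $\kappa s/N=o(\kappa)$. A group with exactly one clique vertex contributes $h$ nonzero entries, and $|K|,|K'|=(1+o(1))\kappa/2$ with high probability. Hence $a$ and $b$ are admissible with probability $1-o(1)$. $\square$

### 3.2 From Orienting a Block to Detecting It

Let $\mathcal U$ be a distribution on $\{\pm1\}^\ell$, supported on at most $(2\ell)^L$ points, under which any $L$ coordinates are independent and uniform. The classical construction [Joffe, 1974] takes a field of characteristic two with size in $[\ell,2\ell)$. It evaluates a random polynomial of degree below $L$ at $\ell$ points and keeps one bit of each value.

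Draw $u_1,\dots,u_N$ from $\mathcal U$ and $v_1,\dots,v_N$ uniformly from $\{\pm1\}^\ell$, all independently. Let $\omega_0$ be the law of the matrix

$$W_{ii'}=\rho\,\langle u_i,v_{i'}\rangle/\ell\ \in[-\rho,\rho],$$

and let $\omega_1$ be the law of $W^\top$. A monomial of degree at most $L$ in $W$ has degree at most $L$ in each $u_i$ and each $v_{i'}$. Under either law, its expectation is the same as if all the vectors were uniform. So *$\omega_0$ and $\omega_1$ have the same moments up to degree $L$*.

The next lemma follows an idea of Nagda and Raghavendra [2025]. They amplify weak distinguishers for planted clique using hypercontractivity and the decay of high-degree terms under noise. Here the noise rates are the random entries of $W$, and the low-degree terms cancel between the two causal directions.

**Lemma 2.** *Let $F:\mathbb R^{N\times N}\to[0,1]$ be the acceptance probability of a randomized polynomial-time algorithm. Using this algorithm as a subroutine, a polynomial-time test can accept $Z$ with probability $O(k^{-4M-4})$, and accept $V/\lambda+Z$ with probability $1-o(1)$, uniformly over all matrices $V$ with*

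$$\mathbb E_{W\sim\omega_0}F(W\circ V+Z)-\mathbb E_{W\sim\omega_1}F(W\circ V+Z)\ge1/k.\tag{2}$$

*Proof.* With the square root taken entrywise and $Z'$ also averaged out, define

$$\Phi(G)=\big(\mathbb E_{\omega_0}-\mathbb E_{\omega_1}\big)\,F\big(W\circ G+\sqrt{1-W\circ W}\circ Z'\big)\in[-1,1].$$

On input $G$, the test forms $G_t=\lambda G+\sqrt{1-\lambda^2}\,Z_t$ for $t=1,\dots,k^2$. It estimates each $\Phi(G_t)$ from $k^3$ independent simulations, and accepts if some estimate is at least $3/(8k)$. By Hoeffding's inequality, all estimates are within $1/(8k)$ of the truth except with probability $e^{-\Omega(k)}$.

First let $G=Z$. Expand $F=\sum_\nu\hat F_\nu\psi_\nu$ in orthonormal multivariate Hermite polynomials. Mehler's formula, applied to each coordinate, gives

$$\Phi=\sum_\nu\big(\mathbb E_{\omega_0}W^\nu-\mathbb E_{\omega_1}W^\nu\big)\hat F_\nu\psi_\nu .$$

The factor in parentheses vanishes for $|\nu|\le L$, and otherwise has absolute value at most $2\rho^L$. Thus $\mathbb E\,\Phi(Z)^2\le4\rho^{2L}$. Each $G_t$ is distributed as $Z$. By Markov's inequality, some $\Phi(G_t)$ reaches $1/(4k)$ with probability at most $64k^4\rho^{2L}\le64k^{-4M-4}$.

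Now let $G=V/\lambda+Z$. Inequality (2) says that $\mathbb E\,\Phi(V+Z)\ge1/k$. Since $\Phi\le1$, the set $\mathcal E=\{z:\Phi(V+z)\ge1/(2k)\}$ has Gaussian measure $p\ge1/(2k)$. Put

$$\xi(Z)=\Pr\big(\lambda Z+\sqrt{1-\lambda^2}\,Z_1\in\mathcal E\ \big|\ Z\big),$$

so that $\mathbb E\,\xi=p$. Gaussian hypercontractivity [Nelson, 1973] states that averaging with correlation $\lambda$ is a contraction from $L^{1+\lambda^2}$ to $L^2$. Therefore

$$\mathbb E\,\xi^2\le p^{2/(1+\lambda^2)}\le p^2(2k)^{2\lambda^2}=(1+o(1))\,p^2 .$$

By Chebyshev's inequality, $\xi(Z)\ge1/(4k)$ with probability $1-o(1)$. Given such a $Z$, the $k^2$ events $\{\Phi(G_t)\ge1/(2k)\}$ are independent and each has probability $\xi(Z)$. One of them occurs with probability at least $1-e^{-k/4}$, and then accurate estimates make the test accept. $\square$

### 3.3 From Blocks to Causal Models

Fix admissible $a,b$ and put $V=(\lambda^2/h)ab^\top$. Let $\sigma$ be a uniformly random injection of $[R]\times\operatorname{supp}a$ into the rows $[k]$. Let $\sigma'$ be an independent one of $[R]\times\operatorname{supp}b$ into the columns. Call their images *occupied*. For large $k$, at least $0.89k$ rows are occupied and at least $k/16=N$ are not. The same holds for columns.

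For $0\le t\le R$, independently draw $W^1,\dots,W^t$ from $\omega_1$ and $W^{t+1},\dots,W^R$ from $\omega_0$. Define the $k\times k$ matrix $S^{(t)}$ by

$$S^{(t)}_{\sigma(j,i),\,\sigma'(j,i')}=W^j_{ii'}V_{ii'},$$

with all other entries zero. Its entries are $o(1)$. For any $S$ with entries in $[-1,1]$, let $P_S$ be the table proportional to $1+\tau S_{xy}$.

**Lemma 3.** *With probability $1-o(1)$, uniformly in $a$ and $b$, the table $P_{S^{(0)}}$ is a limit of tables in $\mathcal C(k,r,k/2,\gamma)$. The same is true of the transpose of $P_{S^{(R)}}$.*

*Proof.* The second claim is the first with $a$ and $b$ exchanged. Write $S=S^{(0)}$, $P=P_S$ and $\theta=\lambda^2\rho/(h\ell)$. The entries of block $j$ are $\theta a_ib_{i'}\langle u_i^j,v_{i'}^j\rangle$.

*A0 and A3.* Row $\sigma(j,i)$ depends on $i$ only through $(a_i,u^j_i)$, and all unoccupied rows are equal. So there are at most $1+2MR(2\ell)^L\le r$ distinct rows for large $k$. All cells equal $(1+o(1))/k^2$.

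*A2.* Write $S_y$ for column $y$. We first show that, with probability $1-o(1)$,

$$\|S_y-S_{y'}\|^2\ge\theta^2s/4\quad\text{for all distinct occupied }y,y'.\tag{3}$$

Except with probability $k^22^{1-\ell}=o(1)$, no two occupied columns carry equal or opposite vectors $v$. Condition on such vectors, and let $y=\sigma'(j,i')$. In row $\sigma(j,i)$ the two columns differ by $\theta a_i\langle u^j_i,w\rangle$. Here $w=b_{i'}v^j_{i'}-b_{i''}v^j_{i''}$ if $y'=\sigma'(j,i'')$, and $w=b_{i'}v^j_{i'}$ if $y'$ lies in another block. In both cases $w$ is a nonzero integer vector.

For $u\sim\mathcal U$, four-wise independence gives $\mathbb E\langle u,w\rangle^2=\|w\|^2$ and $\mathbb E\langle u,w\rangle^4\le3\|w\|^4$. By Cauchy–Schwarz, the integer $\langle u,w\rangle$ is nonzero with probability at least $1/3$. Block $j$ has at least $0.99s$ rows, with independent vectors $u^j_i$. So the columns differ by at least $\theta$ in at least $s/4$ rows, except with probability $e^{-\Omega(s)}$. A union bound proves (3).

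Next we pass to the conditionals $p_y=P(\cdot\mid y)=(\mathbf 1+\tau S_y)/c_y$, where $c_y=(1+o(1))k$. Let

$$z=c_y(p_y-p_{y'})=\tau(S_y-S_{y'})+(1-c_y/c_{y'})(\mathbf 1+\tau S_{y'}).$$

On every unoccupied row, $z$ equals $1-c_y/c_{y'}$. Hence $|1-c_y/c_{y'}|\sqrt k\le4\|z\|$. Since $\|\mathbf 1+\tau S_{y'}\|\le2\sqrt k$, we get $\tau\|S_y-S_{y'}\|\le9\|z\|$. The entries of $p_y$ and $p_{y'}$ are at most $2/k$, so for every distribution $\mu$,

$$
\mathrm{KL}(p_y\|\mu)+\mathrm{KL}(p_{y'}\|\mu)\ge\tfrac12\big\|\sqrt{p_y}-\sqrt{p_{y'}}\big\|^2\ge\tfrac k{16}\|p_y-p_{y'}\|^2=\Omega(\tau^2\theta^2s/k).
$$

The first inequality uses $\mathrm{KL}(p\|\mu)\ge\|\sqrt p-\sqrt\mu\|^2$, and the last estimate uses (3).

Take any $g:[k]\to[k/2]$ and pair up the occupied columns within each class. At most one column per class is left over, so there are at least $(0.89k-0.5k)/2\ge k/6$ disjoint pairs. As $P(y)\ge1/(2k)$, equation (1) gives

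$$\Gamma_{k/2}(P)=\Omega\Big(\frac{\tau^2\theta^2s}{k}\Big)=\Omega\Big(\frac{\lambda^6\rho^2\kappa}{\Lambda h\ell^2k}\Big)=\Omega\Big(\frac{k^{\delta-\beta}}{\log^8k}\Big).$$

This exceeds $2\gamma$ for large $k$.

*A1.* Before normalizing, add $\zeta y$ to the entry $(x,y)$ for every unoccupied row $x$ and every $y\in[k]$. These rows remain equal to each other, so A0 persists. By continuity, A2 and A3 persist for small $\zeta>0$. Fix an occupied row $x_1$. If columns $y\ne y'$ are proportional, then

$$(1+\zeta y)(1+\tau S_{x_1y'})=(1+\zeta y')(1+\tau S_{x_1y}).$$

This affine equation in $\zeta$ is not an identity, since comparing coefficients would force $y=y'$. Hence A1 holds for all but finitely many $\zeta$, and we let $\zeta\to0$. $\square$

It remains to turn a Gaussian matrix into categorical observations.

**Lemma 4.** *Let $S\in[-1,1]^{k\times k}$ and $m\le\Lambda k^2/8$. Given only $S+Z$, one can produce in polynomial time $m$ pairs whose joint law is within $o(1)$ of $P_S^{\otimes m}$ in total variation, uniformly in $S$.*

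*Proof.* For each entry of $G=S+Z$, draw standard Gaussians $e_1,\dots,e_\Lambda$ with average $\bar e$. The variables $z_i=G_{xy}/\sqrt\Lambda+e_i-\bar e$ are jointly Gaussian, with mean $S_{xy}/\sqrt\Lambda$, variance 1 and covariance 0. They are therefore independent. For each, toss a coin with heads probability $(1+\lambda z_i)/2$, clipped to $[0,1]$. Clipping changes the overall heads probability by $e^{-\Omega(\log^2k)}$, and there are polynomially many coins. So up to $o(1)$, every cell has $\Lambda$ independent coins with heads probability exactly $(1+\tau S_{xy})/2$.

Repeat the following $\Lambda k^2/2$ times: choose a uniform cell, use its next coin, and record the cell on heads. Output the first $m$ records, or arbitrary pairs if coins or records run out. With unlimited coins and rounds, this is rejection sampling from $P_S$. Since $\Lambda\ge\lfloor k^\delta\rfloor$, Chernoff bounds show that with probability $1-o(1)$ no cell is chosen more than $\Lambda$ times and there are at least $\Lambda k^2/8$ records. $\square$

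### 3.4 Proof of Theorem 2

Suppose that such a method exists. Its sample size satisfies $m\le k^{1+\alpha+\beta-\eta}\le\Lambda k^2/8$ for large $k$. Let $\mathcal D$ be the algorithm that applies Lemma 4 to a $k\times k$ matrix, runs the method, and accepts on "$X\to Y$".

Fix admissible $a,b$, and let $\pi_t$ be the probability that $\mathcal D$ accepts $S^{(t)}+Z$. The method's error probability is continuous in the table, so its guarantee extends to limits of tables in $\mathcal C$. Lemmas 3 and 4 then give

$$\pi_0\ge2/3-o(1),\qquad\pi_R\le1/3+o(1).$$

Let $F$ be the acceptance probability of the following algorithm on an $N\times N$ matrix $G$.

1. Choose $j\in[R]$ uniformly.
2. Place the blocks $j'\ne j$ as in Section 3.3, using $\omega_1$ for $j'<j$ and $\omega_0$ for $j'>j$. Add standard Gaussian noise to the whole $k\times k$ matrix.
3. Choose uniform injections of $[N]$ into the unoccupied rows and into the unoccupied columns. Overwrite the resulting submatrix with $G$, and run $\mathcal D$.

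The other blocks put no signal in the overwritten submatrix. Moreover, a uniform injection remains uniform when restricted to $\operatorname{supp}a$ or $\operatorname{supp}b$. So on input $W\circ V+Z$, the matrix given to $\mathcal D$ has exactly the law of $S^{(j-1)}+Z$ if $W\sim\omega_0$, and of $S^{(j)}+Z$ if $W\sim\omega_1$. For large $k$, the left side of (2) is thus

$$\frac1R\sum_{j=1}^R(\pi_{j-1}-\pi_j)=\frac{\pi_0-\pi_R}{R}\ge\frac1{4R}\ge\frac1k .$$

Lemma 2 gives a test that accepts $V/\lambda+Z=(\lambda/h)ab^\top+Z$ with probability $1-o(1)$.

This test depends on $a$ and $b$ only through step 2. The sign vectors on each side are i.i.d. and the placements are uniform, so step 2 needs only the histograms of $a$ and $b$. There are at most $(N+1)^{2(2M+1)}\le k^{4M+2}$ pairs of admissible histograms.

Given a graph on $2N$ vertices, apply Lemma 1, run the test for every such pair, and report a clique if any test accepts. This takes polynomial time. Without a planted clique, we report one with probability at most $o(1)+k^{4M+2}\cdot O(k^{-4M-4})=o(1)$. With a planted $\kappa$-clique, the test with the correct histograms accepts with probability $1-o(1)$. This contradicts the conjecture. $\square$

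Theorem 2 places no restriction on how the method works. It covers the greedy search of Cai *et al.* with any polynomial cap on its iterations, under BIC or any other efficiently computable score. It also applies to estimating the hidden cardinality. A procedure that distinguishes $\Gamma_r=0$ from $\Gamma_{\lfloor k/2\rfloor}\ge\gamma$ would orient the pair, so it obeys the same bound.

The class $\mathcal C$ shrinks as $q$ grows, and the condition on $\beta$ gives $\gamma\le r/k$ for large $k$. Theorems 1 and 2 therefore combine as follows.

**Theorem 3.** *Under the assumptions of Theorem 2, let $r\le q\le k/2$. The infimum of the exponents $c$ for which $\mathcal C(k,r,q,\gamma)$ can be oriented with $k^c$ samples in polynomial time is exactly $1+\beta+\min\{\alpha,1/2\}$. Without the time restriction it is at most $1+\beta+\alpha/2$.*

The two expressions differ for every $\alpha\in(0,1)$. At $r=\sqrt k$, efficient methods need at least $k^{1/4-o(1)}$ times as many samples as exhaustive search.

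## 4 Conclusion

An identifiable causal direction can be present in the sample and still be out of reach of efficient methods. Assuming the planted clique conjecture, we determined the sample exponent of polynomial-time orientation in the HCR model, for near-uniform tables with $r=k^\alpha$ and a small likelihood gap. In this regime the scale $kr/\gamma$, suggested by counting parameters, cannot be improved polynomially when $r\le\sqrt k$. For larger $r$ it can be improved to $k^{3/2}/\gamma$ and no further, up to factors $k^{o(1)}$.

The result is worst-case and asymptotic, and does not conflict with the success of greedy search on small alphabets. The condition on $\beta$ means that the threshold exceeds the number of cells by a polynomial factor. The threshold for sparser data remains open, as does the threshold when A2 is stated in total variation.

# Supplementary Material

**Theorem 1.** *The better of the first two rules orients $\mathcal C(k,r,q,\gamma)$ in polynomial time with $O(k\min\{r,\sqrt k\}\log k/\gamma)$ samples. If $\gamma\le r/k$, the exhaustive rule orients it with $O(k\sqrt r\log k/\gamma)$ samples. The constants depend only on $B$.*

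*Proof.* Here $P$ is the sampled table, $\lesssim$ hides constants depending on $B$, and $C$ is a sufficiently large such constant. We always take $n\ge\log k$. By A3 and a Chernoff bound, $O(kn)$ samples contain $2n$ from every row with probability at least $0.99$. Also, $1/(B^2k)\le Q_{xy}\le B^2/k$.

Put $D_f=Q-\Pi_fQ$. If $X\to Y$, then $D_f=0$ for some $f:[k]\to[r]$. If $Y\to X$, apply A2 to $P^\top$, taking the class averages of the rows of $Q$ as the $\mu_j$ in (1). Since $\mathrm{KL}\le\chi^2$, every $f$ satisfies

$$\gamma\le\sum_xP(x)\,\mathrm{KL}\big(Q_x\,\|\,(\Pi_fQ)_x\big)\le B^3\|D_f\|_F^2 .$$

So the Frobenius distance from $Q$ to the matrices with at most $r$ distinct rows is $0$ in the first case and at least $\sqrt{\gamma_0}$ in the second. In both cases $Q$ has rank at most $r$.

Let $E_i=\hat Q_i-Q$. The matrix Bernstein inequality [Tropp, 2012] states that independent centered $k\times k$ matrices $A_j$ with $\|A_j\|\le d$ satisfy

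$$\Pr\Big(\Big\|\sum_jA_j\Big\|\ge t\Big)\le2k\exp\Big(\frac{-t^2}{2v+2dt/3}\Big),$$

where $v$ bounds the operator norms of $\sum_j\mathbb EA_jA_j^\top$ and $\sum_j\mathbb EA_j^\top A_j$. Each $E_i$ is such a sum, with one term per sample, $d=2/n$ and $v=B^2/n$. Together with scalar Chernoff bounds, this shows that with probability at least $0.99$,

$$\|E_i\|\lesssim\sqrt{\frac{\log k}n},\qquad\|E_i\|_{\max}\lesssim\frac1k+\frac{\log k}n,\qquad i=1,2.\tag{4}$$

*Spectral rule.* This is standard low-rank estimation; see [Jain and Orlitsky, 2020] for general tables. The rank-$r$ approximation $\tilde Q$ satisfies $\|\tilde Q-Q\|\le2\|E_1\|$, and $\tilde Q-Q$ has rank at most $2r$. Hence $\|\tilde Q-Q\|_F^2\lesssim r\log k/n$.

The $r$-means cost can be approximated in polynomial time within an absolute factor $C_0\ge1$ [Ahmadian *et al.*, 2017]. With $n=\lceil Cr\log k/\gamma\rceil$ we have $\|\tilde Q-Q\|_F^2\le\gamma_0/(9C_0)$. The computed cost is then at most $\gamma_0/9$ if $X\to Y$, and at least $4\gamma_0/9$ if $Y\to X$.

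*Pairwise rule.* For distributions with squared $\ell_2$ norms at most $b$, the test of Chan *et al.* [2014] distinguishes $\ell_2$ distance at most $\varepsilon$ from distance at least $2\varepsilon$. It uses $O(\sqrt b/\varepsilon^2)$ samples and succeeds with probability at least $2/3$. Take $b=B^2/k$ and $4\varepsilon^2=\gamma_0/(2k)$. With $n=\lceil C\sqrt k\log k/\gamma\rceil$ and majority votes, the tests are correct for all pairs of rows with probability at least $0.99$.

If $X\to Y$, at most one row per class is kept. Conversely, suppose that at most $r$ rows are kept. Every row is within $2\varepsilon$ of a kept row, so $Q$ is within squared distance $\gamma_0/2$ of a matrix with at most $r$ distinct rows. This excludes $Y\to X$.

*Exhaustive rule.* Let $n=\lceil C\sqrt r\log k/\gamma\rceil$. Since $\gamma\le r/k$, (4) gives $\|E_1\|_{\max}\lesssim\sqrt r/k$. The statistic for $f$ equals

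$$T_f=\|D_f\|_F^2+\langle D_f,E_1+E_2\rangle+\langle E_1,E_2\rangle-\langle\Pi_fE_1,E_2\rangle .$$

For a fixed matrix $A$, the variable $\langle A,E_i\rangle$ is a sum of independent centered terms bounded by $2\|A\|_{\max}/n$. Its variance is at most $B^2\|A\|_F^2/(kn)$. By Bernstein's inequality, except with probability $k^{-10k}$,

$$|\langle A,E_i\rangle|\lesssim\|A\|_F\sqrt{\frac{\log k}n}+\|A\|_{\max}\frac{k\log k}n .\tag{5}$$

This permits a union bound over all $f$. Apply (5) to $A=D_f$, for which $\|A\|_{\max}\le B^2/k$. Then condition on $E_1$ and apply it to $A=\Pi_fE_1$ and $E_2$. Here $\|A\|_F\le\sqrt r\,\|E_1\|$ and $\|A\|_{\max}\le\|E_1\|_{\max}$.

The term $\langle E_1,E_2\rangle$ does not depend on $f$. Its second moment is at most $B^2\,\mathbb E\|E_1\|_F^2/(kn)\le B^2/n^2$, so it is $O(1/n)$ with probability $0.99$. Altogether, with probability at least $0.9$,

$$\big|T_f-\|D_f\|_F^2\big|\le\tfrac14\|D_f\|_F^2+O\Big(\frac{\sqrt r\log k}{n}\Big)\le\tfrac14\|D_f\|_F^2+\frac{\gamma_0}8\qquad\text{for all }f.$$

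Thus $\min_fT_f\le\gamma_0/8$ if $X\to Y$, and $\min_fT_f\ge5\gamma_0/8$ if $Y\to X$. $\square$
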